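# The asymptotic value of an unvalidated joint model in group sequential clinical trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint model for a biomarker and survival can shorten a trial, but the error rates then depend on the model. How much can be gained if they must hold whatever the treatment does to the biomarker? We answer this in the Gaussian large-sample model with known covariances, allowing any number of analyses and letting the error rates $\alpha,\beta$ tend to zero with a fixed ratio of logarithms.

Tests based on the efficient score obey Wald's lower bound on the expected information at stopping. Under a smoothness condition, the optimum when the joint model is correct lies below that bound by exactly $\delta^{-2}\{\log(1+\kappa^2)+o(1)\}$. Here $\delta$ is the target effect and $\kappa$ measures how well the interim data forecast the score. We construct a test attaining this optimum. In a survival trial with simultaneous entry, no dropout and proportional marginal hazards, $\kappa^2$ is four times the odds of death times the squared coefficient of variation of the survivors' predicted hazards. Without smoothness, the saving under the alternative is at most $\delta^{-2}\{\log\log(1/\alpha)+O(1)\}$, and an example attains this to first order.

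## 1 Introduction

Biomarkers are recorded long before survival data mature. Burdon, Hampson and Jennison (2022) ask whether they can improve interim decisions. They monitor the treatment effect in the joint model of Tsiatis and Davidian (2001), and find by simulation that a Cox analysis without the biomarker can need 2.63 times as many patients. The error rates of their test rest on the joint model, and a treatment can move a biomarker without improving survival (Fleming and DeMets, 1996). We ask what the model is worth when the error rates may not rest on it.

Let $\eta$ be the treatment effect on the primary endpoint. We test
$$H_0:\eta=0\qquad\text{against}\qquad H_1:\eta=\delta$$
with error rates $\alpha$ and $\beta$. The established approach first reduces the data to efficient estimates of $\eta$, which have the canonical joint distribution (Jennison and Turnbull, 1997; Scharfstein, Tsiatis and Robins, 1997). It then chooses boundaries for those estimates. Short-term endpoints enter in this way in Galbraith and Marschner (2003) and Hampson and Jennison (2013). Van Lancker, Betz and Rosenblum (2022) and Tsiatis and Davidian (2025) bring inefficient statistics into the same form. When the statistics remain valid without the joint model, such tests obey the bound of Wald (1947). Their expected information under $H_1$ is at least $\delta^{-2}\{2\log(1/\alpha)-o(1)\}$.

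We show that the reduction to efficient estimates loses something, and we find how much. We work in the Gaussian large-sample model with known covariances, arbitrarily many analyses and small error rates. Under the conditions of Section 2.2, the least expected information when the joint model is correct is
$$\delta^{-2}\{2\log(1/\alpha)-\log(1+\kappa^2)+o(1)\}.$$
The minimum is over all tests whose error rates hold even when the model is wrong. The constant $\kappa$ is explicit. It can be positive when the biomarker adds no power at any fixed analysis.

The reason is as follows. A false positive result needs a large chance excursion of the score, which brings with it a chance imbalance in the earlier biomarker data. The size of this imbalance depends on when the boundary is crossed. Under any one null distribution, therefore, only false positives in a short period come with the imbalance that the joint model predicts. The boundary can be lowered whenever that imbalance is seen.

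Bauer and Posch (2004) pointed out that interim biomarker data predict later logrank increments and can inflate the type 1 error rate. We use this dependence to shorten the trial. Several other ideas are borrowed. Optimising at a guessed model with a guarantee elsewhere goes back to Hodges and Lehmann (1952). Mixtures of null distributions give lower bounds as in Elliott, Müller and Watson (2015). Our boundary adjustment is a likelihood ratio against the nearest such mixture, as in Grünwald, de Heide and Koolen (2024). Lorden (1977) and Pollak (1978) prove optimality to within $o(1)$ for identically distributed observations. With identically distributed, immediately observed responses, our $\kappa$ is zero.

## 2 Joint modelling without validation

### 2.1 Model

Let $\mathcal H$ be a real separable Hilbert space, and let $W$ be a centred Gaussian process on $\mathcal H$ with $\mathrm{Cov}\{W(g),W(g')\}=\langle g,g'\rangle$. Let $\Pi_t$, $0\le t\le T$, be increasing orthogonal projections. The data at time $t$ are
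$$X(g)=W(g)+\langle g,\theta\rangle,\qquad g\in\Pi_t\mathcal H .$$
The parameter $\theta$ lies in a linear subspace $\Theta$, and $\eta=\eta(\theta)$ is linear. This is the usual local limit of a regular parametric or semiparametric model (van der Vaart, 1998). In a trial, $X(g)$ is a scaled difference between arms in a function $g$ of the patient's record. The vector $\theta$ describes every effect of treatment, including effects on the biomarker. Section 4 gives examples.

With $W=X-\langle\cdot,\theta\rangle$, the likelihood ratio of $\theta+h$ to $\theta$ at time $t$ is
$$\exp\{W(\Pi_th)-\|\Pi_th\|^2/2\}.\tag{1}$$

A group sequential test consists of a finite set of analysis times, a stopping time $\tau$ in that set, and a decision at $\tau$. It may use all available data and may be randomised. Put $\Theta_0=\{\theta\in\Theta:\eta=0\}$ and $\Theta_1=\{\theta\in\Theta:\eta=\delta\}$. A test is *valid* if
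$$\sup_{\theta\in\Theta_0}P_\theta(\text{reject }H_0)\le\alpha,\qquad \sup_{\theta\in\Theta_1}P_\theta(\text{accept }H_0)\le\beta .$$
The joint model serves only to supply two points $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$ at which we want $E\tau$ to be small. These points are arbitrary and may depend on $\delta$.

We hold $\mathcal H$, $\Theta$ and the projections fixed and let $\delta\to\infty$, with
$$\alpha=e^{-a_1},\qquad\beta=e^{-a_0},\qquad a_j=\delta^2t_j/2,\qquad\sqrt{t_0}+\sqrt{t_1}<\sqrt T,\tag{2}$$
for fixed $t_0,t_1>0$. In a trial, $\delta$ is proportional to the effect size times the square root of the sample size. The last inequality says that the maximum information exceeds what a fixed sample test needs.

We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 The efficient score and its forecast

**Conditions.**

1. For each $t\in(0,T]$ there is $h_t\in\Theta$ with $\eta(h_t)=1$ such that $s_t=\Pi_th_t$ satisfies $\langle s_t,\theta\rangle=t\,\eta(\theta)$ for all $\theta\in\Theta$.
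2. Put $g_{t,l}=\Pi_t(h_l-h_t)$. For $j=0,1$ there is $f_{t_j}\in\mathcal H$ such that
$$\|g_{t,l}-(l-t)f_{t_j}\|=o(|l-t|)\qquad\text{as }t,l\to t_j .$$

Condition 1 says that $h_t$ is a least favourable direction, that $S_t=X(s_t)$ is the efficient score, and that time is measured by information. It gives $\langle s_t,s_l\rangle=\langle s_t,h_l\rangle=t$ for $t\le l$. Hence $S$, with $S_0=0$, is a Brownian motion with drift $\eta$. Its log likelihood ratio for $H_1$ against $H_0$ is
$$\Lambda_t=\delta S_t-\delta^2t/2 .$$
Condition 1 also gives
$$g_{t,l}\perp s_t,\qquad\|\Pi_th_l\|^2=t+\|g_{t,l}\|^2,\qquad g_{t,l}=\Pi_t(s_l-s_t)\ \text{ if }l\ge t.\tag{3}$$
Thus, for $l\ge t$, $W(g_{t,l})$ is the centred forecast of $S_l-S_t$ that could be made at time $t$ if $\theta$ were known. Condition 2 is a differentiability condition on this forecast. Define
$$\kappa_j^2=4t_j\|f_{t_j}\|^2 .\tag{4}$$

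Replacing $X(g)$ by $\delta\langle g,h_T\rangle-X(g)$ exchanges the hypotheses. We therefore give proofs for $j=1$.

The first lemma records the classical benchmarks.

**Lemma 1.** *Assume Condition 1 and (2), and consider a valid test.*

*(a) Under $\theta_1$, the probability of rejecting $H_0$ by time $t$ is at most $\Phi(\delta\sqrt t-z_\alpha)$.*

*(b) If the test uses only statistics $X(g)$ whose means vanish throughout $\Theta_0$, then $\delta^2E_{\theta_j}\tau\ge2a_j-o(1)$.*

*Proof.* For (a), apply the Neyman–Pearson lemma and (1) to $\theta_1$ and the null point $\theta_1-\delta h_t$.

For (b), let $g\in\Pi_t\mathcal H$ be orthogonal to $\Theta_0$. Then $\langle g,\theta_1\rangle=\delta\langle g,h_l\rangle=\delta\langle g,s_l\rangle$ for all $l\ge t$. In the filtration generated by these statistics, the likelihood ratio is therefore $e^{\Lambda_t}$, and future increments of $S$ are independent of the past. Wald's identity and the information inequality give
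$$\tfrac12\delta^2E_{\theta_1}\tau=E_{\theta_1}\Lambda_\tau\ge(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha}=a_1-o(1).\qquad\square$$

The fixed sample test based on $S_t$ attains (a). At a single analysis, nothing else in the data adds power.

### 2.3 Asymptotic lower bound for all valid tests

Both main proofs use the function
$$q(z,\xi)=\frac{\phi(\xi)}{\phi_{1+\kappa^2}(\xi-\kappa z)} .$$
For independent standard normal variables $Z$ and $N$,
$$E\,q(Z,x+\kappa Z)=1\ \text{ for every }x,\qquad E\log q(Z,N)=\tfrac12\log(1+\kappa^2).\tag{5}$$
The first identity holds because $E\phi(x+\kappa Z)=\phi_{1+\kappa^2}(x)$. The second holds because $N-\kappa Z\sim N(0,1+\kappa^2)$.

In these proofs we write $a=a_1$, $\kappa=\kappa_1$ and $f=f_{t_1}$. We rescale time by
$$t(z)=t_1+2\sqrt{t_1}\,z/\delta,$$
with inverse $z(t)$, and put $Z=-W(s_{t_1})/\sqrt{t_1}$.

**Theorem 1.** *Under Conditions 1 and 2 and (2), every sequence of valid tests satisfies*
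$$\delta^2E_{\theta_j}\tau\ge2a_j-\log(1+\kappa_j^2)-o(1),\qquad j=0,1 .$$

*Proof.* Probabilities are taken under $\theta_1$. Maxima and minima over $t$ are over analysis times. Let $N=W(f)/\|f\|$, or an independent standard normal variable if $f=0$. By (3), $f\perp s_{t_1}$, so $N$ and $Z$ are independent.

*Step 1: a mixture of null distributions.* The process $B_t=W(\Pi_th_{t_1})$ is a martingale in the filtration of all the data. Put
$$D_t=\delta B_t+\delta^2t/2-a=\delta\{B_t+\sqrt{t_1}\,z(t)\}.$$
Then $ED_\tau=\delta^2E\tau/2-a$.

Let $\pi$ be a finitely supported probability distribution with $\pi(0)>0$. Give weight $\pi(y)$ to the null point $\theta_1-\delta h_{t(y)}$. By (1) and (3), the likelihood ratio of this mixture to $\theta_1$ is $\exp(-a-D_t-R_t)$, where
$$R_t=-\log\sum_y\pi(y)\exp\Big[-\delta W\{\Pi_t(h_{t(y)}-h_{t_1})\}-\tfrac12\delta^2\|g_{t,t(y)}\|^2\Big].$$
Validity implies
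$$E\big[e^{-D_\tau-R_\tau};\ \text{reject }H_0\big]\le1.\tag{6}$$

*Step 2: estimates for $R_t$.* Write $z=z(t)$. Keeping only the term $y=0$ and using Condition 2, we find constants $C$ and $\varepsilon\in(0,t_1)$ such that
$$R_t\le C(1+z^2)\le C+\delta\sqrt{t_1}\,|z|/8\qquad\text{for }|t-t_1|\le\varepsilon.\tag{7}$$
The second inequality holds once $\varepsilon\le t_1/(4C)$.

Fix $A$ and $y$. Uniformly for $|z|\le A$, Condition 2 gives $\delta g_{t,t(y)}\to2\sqrt{t_1}(y-z)f$. Hence
$$\delta\,\Pi_t(h_{t(y)}-h_{t_1})=\delta(g_{t,t(y)}-g_{t,t_1})\to2\sqrt{t_1}\,yf .$$
Applying $W$ to the left side gives a martingale in $t$. Its values at $t(-A)$ and $t(A)$ both converge in $L^2$ to $\kappa yN$. By Doob's inequality the convergence is uniform in between. Similarly, $\mathrm{Var}\,B_t\to t_1$ at both ends, so $B_t\to W(s_{t_1})$ uniformly. Therefore, uniformly for $|z|\le A$,
$$D_t=\delta\sqrt{t_1}\{z-Z+o_P(1)\},\qquad R_t=R(z)+o_P(1),\tag{8}$$
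where
$$R(z)=-\log\sum_y\pi(y)e^{-\kappa yN-\kappa^2(y-z)^2/2}=\kappa zN+\log\frac{\phi(N)}{\sum_y\pi(y)\phi(N-\kappa z+\kappa y)} .$$

*Step 3: a bound at every possible stopping time.* Define
$$\Gamma_t=\begin{cases}D_t+e^{-D_t-R_t},&|t-t_1|\le\varepsilon,\\ D_t,&t>t_1+\varepsilon,\end{cases}\qquad\Gamma=\min_{t\ge t_1-\varepsilon}\Gamma_t .$$
Let $B^*=\max_t|B_t|$ and $V=1+2B^*/\sqrt{t_1}$. By Doob's inequality, each moment of $B^*$ is bounded uniformly over all sets of analysis times. There are three cases.

- Suppose $t>t_1+\varepsilon$. Then $\Gamma_t\ge\delta^2\varepsilon/2-\delta B^*$. This is at least $-(B^*)^2/(2\varepsilon)$ and tends to infinity in probability.
- Suppose $|t-t_1|\le\varepsilon$ and $|z|>V$. Then $|D_t|\ge\delta\sqrt{t_1}|z|/2$, and (7) gives $R_t\le C+|D_t|/4$. For large $\delta$, whichever sign $D_t$ has, $\Gamma_t\ge|D_t|\ge\delta\sqrt{t_1}/2$.
- Suppose $|t-t_1|\le\varepsilon$ and $|z|\le V$. Since $x+e^{-x}\ge1$, we have $\Gamma_t\ge1-R_t\ge-C(1+V^2)$. As $V$ is tight, (8) applies. For each $\varepsilon'>0$, the minimum of $\Gamma_t$ over $|z-Z|>\varepsilon'$ tends to infinity in probability. At the remaining times, $\Gamma_t\ge1-R(z)-o_P(1)$.

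Since $R$ is continuous, $\Gamma\ge1-R(Z)-o_P(1)$. The negative part of $\Gamma$ is bounded in $L^2$, and $R(Z)\in L^2$. Consequently
$$E\{1-R(Z)-\Gamma\}_+\to0.\tag{9}$$

*Step 4: expectations.* Let $G$ be the event that $H_0$ is rejected and $\tau\ge t_1-\varepsilon$. By Lemma 1(a),
$$P(G^c)\le\beta+\Phi(\delta\sqrt{t_1-\varepsilon}-z_\alpha).$$
This is exponentially small in $\delta^2$, because $z_\alpha\sim\delta\sqrt{t_1}$. The $L^2$ norm of $D_\tau$ is $O(\delta^2)$, so $E[D_\tau;G^c]\to0$. By (6) and (9),
$$ED_\tau\ge E[\Gamma;G]-1-o(1)\ge-ER(Z)-o(1).$$

Finally, let $\pi$ converge weakly to $N(0,1)$, keeping $\pi([-1,1])\ge1/2$. The sum $\sum_y\pi(y)\phi(x+\kappa y)$ converges to $\phi_{1+\kappa^2}(x)$ and lies between $\phi(|x|+\kappa)/2$ and $1$. Dominated convergence, $E(ZN)=0$ and (5) give $ER(Z)\to\frac12\log(1+\kappa^2)$. $\square$

### 2.4 A group sequential design which attains the bound

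Use $K=\lceil\delta^3\rceil$ equally spaced analyses. The trial stops at the first efficacy or futility signal. We define the efficacy signal below, and obtain the futility signal by exchanging the hypotheses. Simultaneous signals may be resolved either way.

If there is no signal by $T$, reject $H_0$ when $S_T\ge c_0\delta\sqrt T$, where $\sqrt{t_1}<c_0<\sqrt T-\sqrt{t_0}$. This final rule adds errors exponentially smaller than $\alpha$ and $\beta$.

Suppose first that $\kappa>0$. Put $t_\pm=t_1\pm\delta^{-1/2}$ and $\hat f=g_{t_-,t_1}/\|g_{t_-,t_1}\|$. At time $t_-$, compute
$$N=X(\hat f)-\langle\hat f,\theta_1\rangle .$$
This is the standardised difference between the observed forecast and the value that the joint model predicts under $H_1$.

For $p,\varepsilon\in(0,1)$ and $A\ge1$, let
$$w(z,\xi)=(1-\varepsilon)\big[p+(1-p)1\{|\xi|\le A\}\min\{A,q(z,\xi)\}\big].$$
Set $w_t=w\{z(t),N\}$ for $t\in[t_-,t_+]$, and $w_t=(1-\varepsilon)p$ otherwise. **Signal efficacy at the first analysis with**
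$$\Lambda_t\ge\log(1/\alpha)-\log w_t.\tag{10}$$
If $\kappa=0$, take $w_t=1-\varepsilon$.

**Theorem 2.** *Assume Conditions 1 and 2 and (2), and fix $p\in(0,1)$. If $\varepsilon\to0$ and $A\to\infty$ slowly enough, this test is valid for large $\delta$. For both $j=0$ and $j=1$,*
$$\delta^2E_{\theta_j}\tau\le2a_j-(1-p)\log(1+\kappa_j^2)+o(1),\tag{11}$$
$$\sup_{\theta\in\Theta_j}\delta^2E_\theta\tau\le2a_j+2\log(1/p)+o(1).\tag{12}$$
*If also $p\to0$ slowly enough, the test attains both bounds of Theorem 1.*

*Proof.* Hold $p,\varepsilon,A$ fixed until the last step.

*Step 1: crossing times.* Write $P^\delta$ for the law of $S$ with drift $\delta$. Under this law, the expected largest increment of $\Lambda$ between analyses is $O(\delta^{-1/2}\sqrt{\log\delta})$. Let $\tau_c$ be the first analysis at which $\Lambda_t$ reaches a positive deterministic boundary $c(t)$. Wald's identity gives
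$$\tfrac12\delta^2E^\delta(\tau_c\wedge T)\le E^\delta c(\tau_c\wedge T-T/K)+o(1).\tag{13}$$
Under $H_0$ we have Ville's inequality, $P(\sup_t\Lambda_t\ge c)\le e^{-c}$. These two facts settle the case $\kappa=0$. Assume now that $\kappa>0$.

Let $\tau(\xi)$ be the signal time (10) when $N$ is replaced by a constant $\xi$, with $\tau(\xi)=\infty$ if there is no signal. This is a stopping time for $S$ alone. Let $\tau^-$ and $\tau^+$ be the signal times for the constant weights $A$ and $(1-\varepsilon)p$. Then $\tau^-\le\tau(\xi)\le\tau^+$.

Under $P^\delta$ we have $\Lambda_t-a=\delta\{W(s_t)+\sqrt{t_1}z(t)\}$. Continuity of Brownian motion shows that $z(\tau^\pm)\to Z$ in probability. Hence
$$\sup_\xi|z\{\tau(\xi)\}-Z|\to0\quad\text{in probability}.\tag{14}$$

*Step 2: dependence between $N$ and $S$.* Let $\rho(t)=\mathrm{Cov}(N,S_t)=\langle\hat f,s_t\rangle$. By (3), $\rho(t)=0$ for $t\le t_-$. Condition 2 gives $\hat f\to f/\|f\|$. Uniformly for $t_-\le t<l\le t_+$,
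$$\rho(l)-\rho(t)=\langle\hat f,g_{t,l}\rangle=(l-t)\{\|f\|+o(1)\}.\tag{15}$$
Thus $\rho$ is Lipschitz on $[0,t_+]$, and $r_t=\int_0^t(\rho')^2=O(\delta^{-1/2})$ there.

Let $\mu=E_\theta N$. Given $S$ on $[0,t]$, with $t\le t_+$, the variable $N$ is normal with
$$\text{mean }\ \mu+\int_0^t\rho'(x)\,(dS_x-\eta\,dx)\qquad\text{and variance }\ 1-r_t.\tag{16}$$

*Step 3: type 1 error.* Let $\theta\in\Theta_0$. The bounds below are uniform in $\mu\in\mathbb R$.

A first signal outside $[t_-,t_+]$ must occur at $\tau^+$. Changing measure to $P^\delta$ bounds its probability by $\alpha P^\delta(\tau^+\notin[t_-,t_+])=o(\alpha)$.

For a first signal in $[t_-,t_+]$, sum over the analysis times and use (16). Then change the law of $S$ to $P^\delta$, noting that $e^{-\Lambda_t}\le\alpha w_t$ at a signal. With $m_t=\int_0^t\rho'\,dS$, the probability is at most
$$\alpha\int E^\delta\Big[w\big(z\{\tau(\xi)\},\xi\big)\,\phi_{1-r_{\tau(\xi)}}\big(\xi-\mu-m_{\tau(\xi)}\big);\ t_-\le\tau(\xi)\le t_+\Big]d\xi.\tag{17}$$
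Under $P^\delta$, Doob's inequality gives $m_t=\delta\rho(t)+o_P(1)$ uniformly for $t\le t_+$. By (14) and (15),
$$m_{\tau(\xi)}=\delta\rho(t_1)+\kappa Z+o_P(1)$$
uniformly in $\xi$. Put $\mu'=\mu+\delta\rho(t_1)$. The integral in (17) then equals
$$\int E\big[w(Z,\xi)\phi(\xi-\mu'-\kappa Z)\big]d\xi+o(1).$$
On $|\xi|\le A$, this follows from bounded convergence and the uniform continuity of $\phi$. On $|\xi|>A$, the weight is constant and $\tau(\xi)=\tau^+$, so it follows from convergence of normal densities in total variation.

Substitute $\xi=x+\kappa Z$. By the first identity in (5), the last integral is
$$\int\phi(x-\mu')\,E\,w(Z,x+\kappa Z)\,dx\le1-\varepsilon .$$
The type 1 error rate is therefore at most $\alpha\{1-\varepsilon+o(1)\}$, uniformly over $\Theta_0$. The type 2 error rate is handled by symmetry.

*Step 4: expected information.* The trial stops no later than $\tau^+\wedge T$. By (13), for every $\theta\in\Theta_1$,
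$$\tfrac12\delta^2E_\theta\tau\le a-\log\{(1-\varepsilon)p\}+o(1).$$

Now take $\theta=\theta_1$, so that $\mu=0$. Let $Q$ be the law under which $S$ has drift $\delta$ and $N$ is an independent standard normal variable. By (16), the laws of $(N,S_{[0,t_+]})$ under $P_{\theta_1}$ and $Q$ differ by $o(1)$ in total variation. Consider
$$J=\delta^2\{\tau^+\wedge T-\tau(N)\wedge T\},\qquad0\le J\le\delta^2(\tau^+\wedge T-\tau^-\wedge T).$$
The upper bound depends only on $S$ and is bounded in $L^2$. Indeed, on the time scale $\delta^2t$, the process $\Lambda$ is a Brownian motion with drift $1/2$. After $\tau^-$ it must rise by at most a constant, and its last time below a fixed level has finite moments.

On $\{\tau^+\le t_+\}$, whose probability tends to one, $J$ is a function of $(N,S_{[0,t_+]})$. Hence $E_{\theta_1}J=E_QJ+o(1)$. The law of $\tau^+$ is the same under both measures. Using (13) and (14) conditionally on $N$, we obtain
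$$\tfrac12\delta^2E_{\theta_1}\tau\le\tfrac12\delta^2E_Q\{\tau(N)\wedge T\}+o(1)\le a-E_Q\log w(Z,N)+o(1).$$

As $A\to\infty$ and $\varepsilon\to0$, monotone convergence, concavity of the logarithm and (5) give
$$E_Q\log w(Z,N)\to E_Q\log\{p+(1-p)q(Z,N)\}\ge\tfrac12(1-p)\log(1+\kappa^2).$$
A diagonal choice of $A$ and $\varepsilon$ proves (11) and (12). A further diagonal choice of $p$ proves the last statement. $\square$

For fixed $p$, the design keeps at least the fraction $1-p$ of the best possible saving. Inequality (12) bounds its cost when the model is wrong. Apart from the efficient score, each boundary uses only one number.

## 3 Designing group sequential trials when the forecast is not smooth

The saving $\log(1+\kappa^2)$ is unbounded in $\kappa$. We now find its ceiling when Condition 2 is dropped.

The ceiling is reached in the following *preview model*. At time $t$ we observe $S$ on $[0,t]$. For a fixed lead $\ell>0$, we also observe
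$$U_x=S_x+\sigma\Big\{B'_x+\int_0^x\nu\Big\},\qquad x\le\min(t+\ell,T).$$
Here $B'$ is an independent Brownian motion, $\sigma>0$ is fixed, and $\nu\in L^2[0,T]$ is unknown. This describes a noisy short-term endpoint whose bias may drift arbitrarily during the trial. The working model is $\nu=0$.

Condition 1 holds with $\mathcal H=L^2[0,T]^2$, $\theta=(\eta,\nu)$ and $h_t=(1,-\sigma^{-1}1_{(t,T]})$. To see this, note that $h_t-(1_{[0,t]},0)$ is orthogonal to everything observed by time $t$.

**Theorem 3.** *Assume (2).*

*(a) Under Condition 1, every valid test satisfies $\delta^2E_{\theta_j}\tau\ge2a_j-\log a_j-O(1)$ for $j=0,1$.*

*(b) In the preview model there are tests, valid for large $\delta$, such that for $j=0,1$,*
$$\delta^2E_{\theta_j}\tau\le2a_j-\{1+o(1)\}\log a_j,\qquad\sup_{\theta\in\Theta_j}\delta^2E_\theta\tau\le2a_j+o(1).$$

*Proof.* (a) Write $z=z_\alpha$. Lemma 1(a) gives $P_{\theta_1}(\delta^2\tau>x)\ge\Phi(z-\sqrt x)-\beta$. Let $\zeta$ be a $N(z,1)$ variable clipped to $[0,2z]$. By symmetry $E\zeta=z$. Integrating over $0<x<4z^2$ gives
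$$\delta^2E_{\theta_1}\tau\ge E\zeta^2-4\beta z^2\ge(1-4\beta)z^2 .$$
Now use $z^2=2a_1-\log a_1+O(1)$ and $\beta a_1\to0$.

(b) Use the analysis times and final rule of Section 2.4. With $a=a_1$, put
$$L=\lceil(\log a)^2\rceil,\qquad u=L/\delta^2,\qquad c=a-\tfrac12\log a+3\log\log a,\qquad a'=a+(\log a)^{-1/2}.$$
The process $\Delta=U-S$ is independent of $S$. Call an analysis time $t\le T-u$ *bad* if $|\Delta_{t+u}-\Delta_t|>\delta u/8$. Whether $t$ is bad is known at time $t+u$.

Signal efficacy when $\Lambda_t\ge a'$. Also signal at an analysis $t\le T-u$ if all of the following hold:

- $\Lambda_t\ge c$;
- $U_{t+u}-U_t\ge3\delta u/4$;
- there is no bad time in $[0,t-u]$.

These conditions are observable once $u\le\ell$.

Consider a signal of the second kind. If $t$ is not bad, then $S_{t+u}-S_t\ge5\delta u/8$, so $\Lambda_{t+u}\ge c+L/8\ge a'$ for large $\delta$. If $t$ is bad, then $t\in[t_b,t_b+u]$, where $t_b$ is the first bad time. Since $t_b$ is independent of $S$, the null probability of a signal of either kind is at most
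$$e^{-a'}+\sup_{t\le T-u}P_0\Big(\max_{t\le x\le t+u}\Lambda_x\ge c\Big).$$

For every $x$, $P_0(\Lambda_x\ge c)\le\Phi(-\sqrt{2c})$. Divide $[t,t+u]$ into $L$ intervals of length $\delta^{-2}$. If $\Lambda$ reaches $c$ in one of them, it ends that interval above $c$ with conditional probability at least $\Phi(-1/2)>1/4$. The second term is therefore at most
$$4L\,\Phi(-\sqrt{2c})=O(\alpha/\log a).$$
This is smaller in order than $\alpha-e^{-a'}$, which proves validity. The uniform bound on expected information follows from (13) with boundary $a'$.

Under $\theta_1$, each analysis time is bad with probability at most $2\Phi\{-\sqrt L/(8\sigma)\}$. Also, $S_{t+u}-S_t<7\delta u/8$ has probability $\Phi(-\sqrt L/8)$. The probability that either event occurs at any analysis is $o(\delta^{-2})$. So is the probability that $\Lambda$ has not reached $c$ at an analysis by $T-u$. Outside these events, the trial stops no later than the first analysis with $\Lambda_t\ge c$. By (13), $\delta^2E_{\theta_1}\tau\le2c+o(1)$. $\square$

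## 4 Results for survival and longitudinal trials

### 4.1 A survival trial with a biomarker

Suppose that $n/2$ patients enter each arm at time zero and are followed without dropout until $u_{\max}$. The biomarker is measured after randomisation, so its distribution may differ freely between arms.

Let $P$ be a reference law for a patient's record, and let $\mathcal G_u$ be the record up to time $u$. Let $F$ and $\lambda$ be the marginal distribution function and hazard of death, with $F(u_{\max})<1$. Let $Y(u)$ indicate being at risk. Write the intensity of death given the record as $Y(u)\lambda(u)r(u)$. The relative risk $r(u)$ has mean one among survivors, so
$$v(u)=\mathrm{Var}\{r(u)\mid Y(u)=1\}$$
is the squared coefficient of variation of their predicted hazards.

Take $\mathcal H$ to be the mean-zero functions in $L^2(P)$, with projections $E(\cdot\mid\mathcal G_u)$. The control and experimental arms are perturbations of $P$ with scores $\theta/\sqrt n$ and $-\theta/\sqrt n$. Let
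$$M(u)=1\{\text{death by }u\}-\int_0^uY\lambda,\qquad\langle M(u),\theta\rangle=\int_0^u\omega_\theta\,dF,$$
where the second equation defines $\omega_\theta$. To first order, the marginal log hazard ratio is $2\omega_\theta(u)/\sqrt n$.

Suppose the joint model specifies $\theta_0=0$ and $\theta_1=\delta\theta^*$. Put $\omega=\omega_{\theta^*}$, and let $\Theta$ consist of all $\theta$ with $\omega_\theta=\eta\omega$ for some $\eta$. Then $\Theta_0$ requires only equal survival in the two arms, and $\Theta_1$ requires only the target hazard ratio. Define
$$t=\int_0^u\omega^2\,dF,\qquad s_t=\int_0^u\omega\,dM .$$
The process $S$ is the limit of the weighted logrank statistic.

**Theorem 4.** *Let $u_j$ be the follow-up time corresponding to $t_j$. Suppose that $\lambda$ and $\omega$ are positive and continuous, that $v$ is bounded, and that $Y(u)r(u)$ is continuous in $L^2(P)$ at $u_0$ and $u_1$. Then Conditions 1 and 2 hold, with*
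$$\kappa_j^2=\frac{4v(u_j)\int_0^{u_j}\omega^2\,dF}{\omega(u_j)^2\{1-F(u_j)\}} .$$

*Proof.* We have $\langle s_t,s_l\rangle=\min(t,l)$, and $\theta\in\Theta$ exactly when $\langle s_t,\theta\rangle=\eta t$ for some $\eta$ and all $t$. On the information scale,
$$s_t=m_t+\int_0^tf_x\,dx,\qquad f_t=\frac{Y(u)\{r(u)-1\}}{\omega(u)\{1-F(u)\}},$$
where $m$ is a martingale for the full record with $\|m_t\|^2=t$. The norms $\|f_t\|$ are bounded. Also $\langle s_t,f_t\rangle=0$, because $s_t$ is constant among survivors and $Ef_t=0$.

Fix $l$. For $t\ge l$, solve
$$g_t=-\int_l^tf_x\,dx-\int_l^t\langle g_x,f_x\rangle\,dm_x.\tag{18}$$
Since $\|\int c\,dm\|^2=\int c^2$ for deterministic $c$, Picard iteration gives a solution. Gronwall's inequality gives $\|g_t\|\le C(t-l)$, uniformly in $l$. The last term of (18) therefore has norm $O\{(t-l)^{3/2}\}$.

Put $h_l=s_T+g_T$. The process
$$s_t+g_t=s_l+\int_l^t\{1-\langle g_x,f_x\rangle\}\,dm_x$$
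is a martingale. Hence $\Pi_th_l=s_t+g_t$ for $t\ge l$, and in particular $\Pi_lh_l=s_l$. It follows that $\langle h_l,s_t\rangle=t$ for $t\le l$. For $t>l$,
$$\langle h_l,s_t-s_l\rangle=\int_l^t\{1-\langle g_x,f_x\rangle\}\,dx+\int_l^t\langle s_x+g_x,f_x\rangle\,dx=t-l .$$
Thus $h_l\in\Theta$ and $\eta(h_l)=1$, which proves Condition 1.

For $t\ge l$ we have $g_{t,l}=g_t$. For $t<l$,
$$g_{t,l}=\Pi_t\int_t^lf_x\,dx=(l-t)f_t+\Pi_t\int_t^l(f_x-f_t)\,dx .$$
In both cases, continuity of $f$ at $t_j$ gives Condition 2. Finally, $\|f_t\|^2=v/\{\omega^2(1-F)\}$, and (4) gives the formula. $\square$

Consider the joint model used by Burdon, Hampson and Jennison, with normal random effects, fixed visits and a positive continuous baseline hazard. There $r(u)$ is proportional to the conditional mean of a survivor's hazard given their measurements. It has bounded variance and is continuous in $L^2$ between visits. Theorem 4 applies over any period in which $\omega$ stays positive, provided that $u_0$ and $u_1$ are not visit times.

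The result is simplest when the marginal hazards are proportional. Then $\omega=1$, information $t$ corresponds to $nt$ deaths, and the log hazard ratio is $\psi=2\delta/\sqrt n$. The asymptotic number of deaths saved over the best sequential logrank test is
$$\frac4{\psi^2}\log\Big\{1+4v\,\frac{F}{1-F}\Big\},\tag{19}$$
evaluated at $u_j$. By Lemma 1(a), the biomarker adds no power to the logrank test at any fixed analysis of this trial. The saving comes entirely from sequential monitoring.

### 4.2 Staggered entry and repeated measurements

Now let the primary outcome be determined at the last of $J$ visits. Examples are survival to a fixed time and a final continuous measurement. Let $d_i$ be the change in its conditional expectation at visit $i$, with variance $v_i>0$. Let $n_i$ be the scaled number of patients who have reached that visit. Assume that
$$t=\Big(\sum_iv_i/n_i\Big)^{-1}$$
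increases continuously and strictly from $0$ to $T$. Near $t_0$ and $t_1$, assume that the $n_i$ are continuously differentiable in calendar time and that $\dot t>0$.

Let $\mathcal H_i$ be the space of square-integrable martingale differences at visit $i$. Take $\mathcal H=\bigoplus_iL^2([0,1];\mathcal H_i)$, where $[0,1]$ indexes patients. The projection $\Pi_t$ restricts component $i$ to $[0,n_i]$. The parameters are the constant functions $\theta=(\theta^{(i)})_i$, and $\eta=\sum_i\langle d_i,\theta^{(i)}\rangle$. Direct substitution shows that $h_t=(td_i/n_i)_i$ satisfies Condition 1.

Put $p_i=tv_i/n_i$, $\gamma_i=\dot n_i/n_i$ and $\bar\gamma=\sum_ip_i\gamma_i$. Then $\dot t=t\bar\gamma$, and component $i$ of $\dot h$ is $(\bar\gamma-\gamma_i)td_i/n_i$. The projections are strongly continuous near $t_0$ and $t_1$, so Condition 2 holds with $f=\Pi_t\dot h/\dot t$. This gives
$$\kappa^2=\frac{4\sum_ip_i(\gamma_i-\bar\gamma)^2}{\bar\gamma^2}.$$
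The saving is positive exactly when the data from different visits grow at different relative rates.

For example, take two visits, and suppose the early measurements are complete and explain a fraction $R^2$ of the outcome variance. Then
$$\kappa^2=\frac{4R^2}{1-R^2}\cdot\frac{n_2}{n_1}.$$
The corresponding saving is additional to the gain from using those measurements in the efficient estimate.

## 5 Conclusions

Efficient estimates with the canonical joint distribution do not exhaust the value of a biomarker for interim decisions. In the Gaussian model, with smooth forecasts and small error rates, a correct but unvalidated joint model is worth exactly $\delta^{-2}\{\log(1+\kappa^2)+o(1)\}$ further units of information. Without smoothness the saving under $H_1$ can reach $\delta^{-2}\log\log(1/\alpha)$ to first order, and no more. In this limit, therefore, no valid test improves on the best efficient-score test by a constant factor.

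These results have limits. Covariances are treated as known, so a practical procedure would have to estimate them without relying on the joint model. The attaining designs use an increasing number of analyses. We have not assessed the accuracy of (19) at conventional error rates, and we do not claim that the trade-off between (11) and (12) is optimal.
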